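# Coherent risk measures determined by finitely many conditional tail moments

Claude

*Autonomous unpublished manuscript*

## 1 Tail moments and coherence

Consider a loss $Y$ with survival function $\bar F$ and Value-at-Risk
$$q_Y(u)=\mathrm{VaR}(u):=\inf\{t,\ \bar F(t)\le u\},\qquad u\in(0,1).$$
Its Conditional Tail Moment of order $a$ at level $\alpha\in(0,1]$ is
$$\mathrm{CTM}_a(\alpha):=\frac1\alpha\int_0^\alpha q_Y^a(u)\,du,$$
which equals $\mathbb E(Y^a|Y>\mathrm{VaR}(\alpha))$ when $\bar F$ is continuous. The first two orders give the Conditional Tail Expectation $\mathrm{CTE}=\mathrm{CTM}_1$, or expected shortfall, and the Conditional Tail Variance $\mathrm{CTV}=\mathrm{CTM}_2-\mathrm{CTM}_1^2$.

El Methni, Gardes and Girard [EGG] proposed these moments as common building blocks for tail risk. The measures they study are functions of $\mathrm{VaR}(\alpha)$ and finitely many $\mathrm{CTM}_a(\alpha)$, so that one limit theorem serves for all of them. Our goal is to find which coherent risk measures can be built in this way.

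We work on an atomless probability space and fix $r\in[1,\infty)$, which allows heavy tails. Following Artzner et al. [1999], a map $\rho:L^r\to\mathbb R$ is *coherent* if it is non-decreasing and subadditive, and if $\rho(sY+t)=s\rho(Y)+t$ for $s\ge0$, $t\in\mathbb R$. Throughout, $\rho(Y)$ depends only on the law of $Y$. The answer turns on the number of levels.

- **One level.** The only coherent function of $\mathrm{VaR}(\alpha)$ and finitely many tail moments at level $\alpha$ is $\mathrm{CTE}(\alpha)$. This remains true if the powers are replaced by arbitrary continuous functions (Corollary 1).

- **Several levels.** Values-at-Risk and non-integer orders never contribute (Theorem 1), but higher integer orders do. When all orders are below 3, as they must be for a tail index $\gamma>1/3$, we find all the coherent measures (Theorem 2). At two levels $\alpha<\beta$, the largest of them is
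$$\rho^*:=\mathrm{CTE}(\beta)+\sqrt{\big(\mathrm{CTE}(\alpha)-\mathrm{CTE}(\beta)\big)^2+(1-\alpha/\beta)\,\mathrm{CTV}(\alpha)}.\tag{1}$$

- **Many orders.** Every coherent measure that depends only on the $\alpha$-tail is a limit of coherent functions of $\mathrm{CTM}_1(\alpha),\dots,\mathrm{CTM}_d(\alpha)$ and $\mathrm{CTE}(\beta)$, uniformly over losses in $[0,1]$. We give a rate and identify the exact set of limits (Theorem 3).

The framework of [EGG] thus contains a single coherent risk measure, and it contains a dense family of them once the one extra number $\mathrm{CTE}(\beta)$ is reported.

The closest earlier work concerns particular formulas. Furman and Landsman [2006] introduced the premium $\mathrm{CTE}+\lambda\sqrt{\mathrm{CTV}}$, which is not coherent. Furman et al. [2017] restored coherence by replacing the standard deviation with a Gini functional. The coherent measures of Krokhmal [2007] use a moment beyond an optimized threshold, whose level varies with $Y$. The conflict between mean-variance criteria and monotonicity goes back to Borch [1969]. Liu and Wang [2021] study risk measures that depend on the whole tail law. The CTE has been characterized through other properties by Wang and Zitikis [2021] and Embrechts et al. [2021]. We know of no earlier classification based on tail moments, and of no earlier coherent measure using the CTV at a fixed level.

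## 2 Classification results

**Layers:** Fix levels $0=\alpha_0<\alpha_1<\dots<\alpha_K\le1$ and let $\ell_i=\alpha_i-\alpha_{i-1}$. The $i$th *layer* of $Y$ is the restriction of $q_Y$ to $[\alpha_{i-1},\alpha_i)$. Its law under the uniform distribution is denoted by $\nu_i$, with mean $\mu_i$ and standard deviation $\sigma_i$. If $\alpha_K<1$, there is a further layer $K+1$ on $[\alpha_K,1)$. If $\alpha_K=1$, the quantity $\mathrm{VaR}(\alpha_K)$ is ignored.

**Generalized moments:** Let $\phi_1,\dots,\phi_J$ be continuous functions on $(0,\infty)$, and set $\mathrm{CTM}_{\phi}(\alpha):=\alpha^{-1}\int_0^\alpha\phi(q_Y(u))\,du$. Let $V$ be the span of $1,\phi_1,\dots,\phi_J$. Let $d\le J$ be the largest integer such that, on some non-degenerate interval, every polynomial of degree at most $d$ coincides with an element of $V$. For powers $\phi_j(y)=y^{a_j}$, it is the largest integer such that $1,\dots,d$ all appear among the orders $a_j$.

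**Assumptions**

**(A.1)** $\rho$ is a coherent risk measure on $L^r$.

**(A.2)** Two losses with values in a compact subset of $(0,\infty)$ have the same risk whenever they share $\mathrm{VaR}(\alpha_i)$ and $\mathrm{CTM}_{\phi_j}(\alpha_i)$ for all $i\le K$, $j\le J$.

No regularity is imposed on the function linking $\rho$ to these quantities.

**Theorem 1** *Suppose (A.1) and (A.2) hold. Then $d\ge1$ and, on $L^{r\vee d}$, $\rho$ is a function of*

- *$\mathrm{CTM}_a(\alpha_i)$ for $a\in\{1,\dots,d\}$ and $i\in\{1,\dots,K-1\}$,*
- *$\mathrm{CTE}(\alpha_K)$.*

**Corollary 1** *Suppose (A.1) and (A.2) hold.*

*(i) If $K=1$, then $\rho=\mathrm{CTE}(\alpha_1)$.*

*(ii) If $d=1$, then $\rho=\max_{\lambda\in\Lambda}\sum_{i=1}^K\lambda_i\mathrm{CTE}(\alpha_i)$ for some set $\Lambda$ of probability vectors.*

Part (ii) settles the case of powers of order below 2. We turn to $d=2$, which covers the remaining cases with orders below 3.

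**Tail means and tail variances:** Let $K\ge2$ and $S(Y):=(\mu_1,\dots,\mu_K,\sigma_1,\dots,\sigma_{K-1})$. This vector carries the same information as the CTE at the $K$ levels together with the CTV at the first $K-1$. For $z=(\mu,\sigma)$, let $\mathbf T(z)$ be the symmetric tridiagonal matrix of size $K-1$ with
$$\mathbf T_{ii}=\mu_i-\mu_{i+1},\qquad \mathbf T_{i-1,i}=\sigma_i,$$
and introduce the open convex cone
$$D:=\{z\in\mathbb R^K\times(0,\infty)^{K-1},\ \mathbf T(z)\text{ is positive definite}\}.$$
On $D$, define two continued fractions by $v^-_{K-1}=\mu_K$, $v_1^+=\mu_1$ and, for $2\le i\le K-1$,
$$v^-_{i-1}=\mu_i+\frac{\sigma_i^2}{\mu_i-v_i^-},\qquad v_i^+=\mu_i-\frac{\sigma_i^2}{v^+_{i-1}-\mu_i}.$$
Lemma 3 shows that $S(Y)\in D$ whenever $\bar F$ is continuous, and that $v_i^\pm$ are the sharp bounds on $\mathrm{VaR}(\alpha_i)$ given $S(Y)$. Two conditions on a function $G:D\to\mathbb R$ are needed.

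**(G.1)** $G$ is convex, positively homogeneous, and $G(\mu+t\mathbf 1,\sigma)=G(\mu,\sigma)+t$.

**(G.2)** At each point where $G$ is differentiable, the numbers
$$A_i=\frac1{\ell_i}\frac{\partial G}{\partial\mu_i},\qquad B_i=\frac1{\ell_i\sigma_i}\frac{\partial G}{\partial\sigma_i}\quad(i<K),\qquad B_K=0$$
satisfy $A_K\ge0$ and, for all $i<K$ and $v\in\{v_i^-,v_i^+\}$,
$$B_i\ge0,\qquad A_i+B_i(v-\mu_i)\ \ge\ A_{i+1}+B_{i+1}(v-\mu_{i+1}).$$

**Theorem 2** *Let $K\ge2$ and $r\ge2$. The relation "$\rho(Y)=G(S(Y))$ whenever $S(Y)\in D$" is a one-to-one correspondence between*

- *the coherent risk measures on $L^r$ that are functions of the VaR, CTE and CTV at levels $\alpha_1,\dots,\alpha_K$,*
- *the functions $G$ satisfying (G.1) and (G.2).*

**Conditions on the function $G$.** The quantity $A_i+B_i(y-\mu_i)$ is the marginal weight of an outcome $y$ in layer $i$. Condition (G.2) says that this weight is non-negative and grows with the loss, wherever the Values-at-Risk may lie. With one level, the tail moments give no lower bound on the VaR, and a positive slope would produce negative weights. A second level supplies the missing bound.

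**Corollary 2** *Let $0<\alpha<\beta\le1$ and $r\ge2$, and put*
$$\theta=\alpha/\beta,\qquad\Delta=\mathrm{CTE}(\alpha)-\mathrm{CTE}(\beta),\qquad\Sigma=\sqrt{(1-\theta)\mathrm{CTV}(\alpha)}.$$
*The coherent risk measures on $L^r$ that are functions of the VaR, CTE and CTV at levels $\alpha$ and $\beta$ are exactly*
$$\rho=\mathrm{CTE}(\beta)+\sup_{0\le\tau\le\pi/2}c(\tau)\,(\Delta\cos\tau+\Sigma\sin\tau),$$
*where $c:[0,\pi/2]\to[0,1]$ is non-increasing. The largest one, given by $c\equiv1$, is $\rho^*$.*

In particular, the factor $1-\alpha/\beta$ in (1) cannot be increased. A direct computation, not needed below, identifies $\rho^*$ with a second-order measure of Krokhmal [2007], applied to the $\beta$-tail after the second layer has been replaced by its mean.

## 3 Illustration on two families of losses

Let $Y$ be a Bernoulli loss with $\mathbb P(Y=1)=s\alpha$, $s\in(0,1)$. For any $\lambda>0$,
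$$\mathrm{CTE}(\alpha)+\lambda\sqrt{\mathrm{CTV}(\alpha)}=s+\lambda\sqrt{s(1-s)}$$
exceeds the largest possible loss when $s$ is close to 1. In contrast, $\rho^*=\theta s+\sqrt{(1-\theta)s(1-\theta s)}\le1$.

Now let $\bar F$ be regularly varying with tail index $\gamma\in(0,1/2)$. Karamata's theorem gives $\mathrm{CTM}_a(\alpha)\sim\mathrm{VaR}^a(\alpha)/(1-a\gamma)$ for $a=1,2$. Hence, as $\alpha\to0$ with $\theta$ fixed,
$$\frac{\rho^*}{\mathrm{CTE}(\alpha)}\to\theta^\gamma+\sqrt{(1-\theta^\gamma)^2+\frac{(1-\theta)\gamma^2}{1-2\gamma}}.$$
For $\theta=0.4$, the limit takes the following values.

| $\gamma$ | 0.10 | 0.25 | 0.40 | 0.45 |
|---|---|---|---|---|
| limit | 1.036 | 1.137 | 1.451 | 1.815 |

The limit under the square root is positive. Therefore, if the three tail moments in (1) are estimated with relative errors $O_P(\varepsilon_n)$, $\varepsilon_n\to0$, then so is $\rho^*$. This applies to the kernel estimators of [EGG] when their Theorem 1 holds at both levels, which requires a conditional tail index below $1/4$.

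## 4 Approximation: A Jackson type theorem

- For a fixed $d\ge3$ and $K\ge2$, Theorem 1 restricts the coherent measures, but we do not have an explicit list of them.
- When the number of moments may grow, the restriction on layer $K$ and beyond is the only one that survives.

**Theorem 3** *Suppose (A.1) holds, let $K\ge2$, and put $\alpha=\alpha_{K-1}$, $\beta=\alpha_K$. The following are equivalent.*

*(i) On bounded losses, $\rho$ is the pointwise limit of a sequence of risk measures satisfying (A.1) and (A.2) at levels $\alpha_1,\dots,\alpha_K$, each with its own exponent $r$ and functions $\phi_j$.*

*(ii) $\rho(Y)$ depends only on $\mathrm{CTE}(\beta)$ and on the restriction of $q_Y$ to $(0,\alpha)$.*

*In that case, for every integer $d\ge2$, there is a coherent risk measure $\rho_d$ on $L^d$ that is a function of $\mathrm{CTM}_1(\alpha),\dots,\mathrm{CTM}_d(\alpha)$ and $\mathrm{CTE}(\beta)$, and satisfies*
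$$\sup_{0\le Y\le1}|\rho_d(Y)-\rho(Y)|\le\rho(\mathbb I_{\Omega_d})=O(d^{-1/r}),\qquad\text{where }\ \mathbb P(\Omega_d)=1\wedge\frac{28\,\alpha\beta}{(\beta-\alpha)\,d}.\tag{2}$$
*For $\rho=\mathrm{CTE}(\alpha/2)$ this bound is $O(1/d)$. For this $\rho$, no function, coherent or not, of the VaR and the tail moments of orders $1,\dots,d$ at levels $\alpha,\beta$ achieves $o(1/d)$.*

With two levels, coherence therefore costs nothing in the order of approximation of $\mathrm{CTE}(\alpha/2)$. With the level $\alpha$ alone, Corollary 1 forces an error of at least $1/2$ for every $d$, as the indicator of an event of probability $\alpha/2$ shows.

## 5 Proofs

### Preliminary results

Let $U$ be uniform on $(0,1)$. A non-increasing function $q$ is identified with the loss $q(U)$. A *spectrum* is a non-negative, non-increasing, right-continuous function on $(0,1)$ with integral 1. We use three classical facts.

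**(R.1)** Under (A.1), $\rho$ is Lipschitz on $L^r$, and $\rho(Y)=\max_{w\in\mathcal W}\int_0^1wq_Y$ for a set $\mathcal W$ of spectra, the maximum being attained (Kusuoka [2001], Ruszczyński and Shapiro [2006], Shapiro [2013]). In particular, $\rho$ is weakly continuous on the laws carried by a fixed compact interval.

**(R.2)** $\mathrm{CTE}(u)=\inf_t\{t+\mathbb E(Y-t)_+/u\}$ is coherent (Rockafellar and Uryasev [2002]). For a spectrum $w$, extended by $w(1)=0$, Fubini's theorem gives $\int wq_Y=\int_{(0,1]}\mathrm{CTE}(u)\lambda(du)$, where $\lambda(du)=-u\,dw(u)$ is a probability measure.

**(R.3)** Write $Y\preceq Y'$ if $\mathbb Ef(Y)\le\mathbb Ef(Y')$ for all non-decreasing convex $f$. This holds if and only if the CTE of $Y$ is at most that of $Y'$ at every level (Shaked and Shanthikumar [2007], Section 4.A). Hence coherent measures are non-decreasing for $\preceq$.

A family of laws $(\nu_i)$ is *ordered* if each support lies to the right of the next one, contact being allowed. Ordered families are exactly the families of layers. The corresponding loss has law $\sum\ell_i\nu_i$, with $\ell_{K+1}=1-\alpha_K$, and $\mathrm{VaR}(\alpha_i)$ is the right endpoint of $\nu_{i+1}$.

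Let $I$ be a non-degenerate compact interval. A function $H$ of laws on $I$ *factors through* $E\subset C(I)$ if $H(\nu)$ depends only on the integrals $\int f\,d\nu$, $f\in E$.

**Lemma 1** *If $H$ is weakly continuous and factors through two finite-dimensional spaces $E,E'$ containing the constants, then it factors through $E\cap E'$.*

**Proof.** Let $m(\nu)$ be the linear form $f\mapsto\int f\,d\nu$ on $E+E'$, and write $H=h\circ m$. The range $M$ of $m$ is convex, and its affine hull is the hyperplane of forms equal to 1 at the constant 1.

Let $\nu,\nu'$ agree on $E\cap E'$. Then $m(\nu')-m(\nu)=e+e'$, where $e$ vanishes on $E$ and $e'$ vanishes on $E'$. Both are parallel to the hyperplane. At any $z$ in the relative interior of $M$, and for small $|t|$,
$$h(z+te+te')=h(z+te)=h(z).$$
So $h$ is constant on segments of direction $e+e'$ within the relative interior. Take $\nu_0$ with $m(\nu_0)$ in the relative interior. Then $H((1-\varepsilon)\nu+\varepsilon\nu_0)=H((1-\varepsilon)\nu'+\varepsilon\nu_0)$, and we let $\varepsilon\to0$. ∎

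The next lemma is a local variant of a classical property of translation invariant spaces, see Anselone and Korevaar [1964].

**Lemma 2** *Let $f\in C(I)$. Suppose $f$ belongs to $V_g:=\{\phi\circ g|_I,\ \phi\in V\}$ for all $g$ in a non-empty open set of increasing affine maps sending $I$ into $(0,\infty)$. Then $f$ is a polynomial of degree at most $d$.*

**Proof.** After an affine change of variable, the open set contains the identity. Let $I'$ be a non-degenerate compact interval in the interior of $I$, and let $E=V|_{I'}$. For $(s,t)$ near $(1,0)$, the function $y\mapsto f(sy+t)$ on $I'$ belongs to $E$. Since $E$ is closed, the same holds for the convolution $f_\varepsilon$ of $f$ with a narrow smooth kernel.

Differentiating in $s$ and $t$ shows that $y^jf_\varepsilon^{(k)}(y)$ belongs to $E$ for $0\le j\le k$. For $k=J+1\ge\dim E$, these $k+1$ functions are linearly dependent, so $f_\varepsilon^{(k)}=0$ on $I'$. Letting $\varepsilon\to0$ and enlarging $I'$, we see that $f$ is a polynomial. This polynomial and its derivatives belong to $E$ and span all polynomials of degree at most $\deg f$. Hence $\deg f\le d$. ∎

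Call $q$ *separated* if it jumps at every level $\alpha_i<1$, $1\le i\le K$.

**Lemma 3** *Let $K\ge2$, $Y\in L^2$ and $1\le i<K$.*

*(i) If $\bar F$ is continuous, or if $q_Y$ is separated and $\sigma_1,\dots,\sigma_{K-1}>0$, then $S(Y)\in D$.*

*(ii) If $S(Y)\in D$, then $v_i^-\le\mathrm{VaR}(\alpha_i)\le v_i^+$.*

*(iii) If $z\in D$, then $v_i^-<v_i^+$. For $v\in(v_i^-,v_i^+)$ and small $\varepsilon>0$, there is a separated step function $q$ with $S(q)=z$, $q(\alpha_i-)=v+\varepsilon$ and $q(\alpha_i)=v-\varepsilon$.*

**Proof.** A law on $[a,b]$ with mean $\mu$ has variance at most $(b-\mu)(\mu-a)$, with equality only if it is carried by $\{a,b\}$. Call $(v_1,\dots,v_{K-1})$ a *cut* if
$$\mu_{k+1}<v_k<\mu_k\quad(1\le k<K),\qquad\sigma_k^2<(v_{k-1}-\mu_k)(\mu_k-v_k)\quad(2\le k<K).$$

(i) A cut is given by the Values-at-Risk in the first case and by the midpoints of the jumps in the second. The quadratic form of $\mathbf T$ is then
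$$(\mu_1-v_1)x_1^2+\sum_{k=2}^{K-1}\big[(v_{k-1}-\mu_k)x_{k-1}^2+2\sigma_kx_{k-1}x_k+(\mu_k-v_k)x_k^2\big]+(v_{K-1}-\mu_K)x_{K-1}^2,$$
and each term is positive definite in its own variables.

(ii) The numbers $\mu_k-v_k^-$ and $v_k^+-\mu_{k+1}$ are the pivots of $\mathbf T$ when elimination starts from the last row and from the first row respectively. They are therefore positive on $D$. With $c_k=\mathrm{VaR}(\alpha_k)$, we have $c_{K-1}\ge\mu_K$, $c_1\le\mu_1$ and $\sigma_k^2\le(c_{k-1}-\mu_k)(\mu_k-c_k)$ for $2\le k<K$. Backward induction gives $c_k\ge v_k^-$, and forward induction gives $c_k\le v_k^+$. Applied to a cut, the same inductions give $v_k^-<v_k<v_k^+$.

(iii) Any $v_i=v\in(v_i^-,v_i^+)$ extends to a cut. Choose successively $v_k$ slightly above $v_k^-$ for $k=i+1,\dots,K-1$, and slightly below $v_k^+$ for $k=i-1,\dots,1$. Since $v_1^+-v_1^-$ is a pivot, a cut exists, and so all the intervals $(v_i^-,v_i^+)$ are non-empty.

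Complete the cut by some $v_K<\mu_K$ and by $v_0$ so large that $\sigma_1^2<(v_0-\mu_1)(\mu_1-v_1)$. For $k\le K$, take the law with mean $\mu_k$ on $\{v_k+\varepsilon,v_{k-1}-\varepsilon\}$. For $k<K$, mix it with $\delta_{\mu_k}$ to bring its variance down to $\sigma_k^2$. These laws, followed by $\delta_{v_K}$ if $\alpha_K<1$, are the layers of the required $q$. ∎

**Lemma 4** *Suppose (A.1) holds and let $\mathcal I\subset\{1,\dots,K\}$. Suppose $\rho$ ignores the values of $q$ on $[\alpha_K,1)$ and is unchanged when the layers in $\mathcal I$ are replaced by their means. Then $\rho=\max_{\lambda\in\Lambda}\int\mathrm{CTE}(u)\lambda(du)$, where the probability measures $\lambda\in\Lambda$ give no mass to $(\alpha_K,1]$ or to $(\alpha_{i-1},\alpha_i)$, $i\in\mathcal I$.*

**Proof.** Denote averaging over these layers by a bar. Given $q$, let $w$ be a maximizer in (R.1) for $\bar q-\mathbb I_{[\alpha_K,1)}$. Then
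$$\int w\bar q-\int_{\alpha_K}^1w=\rho(q)=\rho(\bar q)\ge\int w\bar q.$$
So $w$ vanishes beyond $\alpha_K$ and $\int w\bar q=\rho(q)$. The spectrum $\bar w$ satisfies $\int\bar wq'=\int w\bar q'\le\rho(q')$ for all $q'$, with equality at $q'=q$. Apply (R.2) to the spectra $\bar w$ so obtained. ∎

### Proofs of the main results

**Proof of Theorem 1.** In the first three steps all losses are bounded.

*Step 1: changing one layer.* Freeze all layers but the $i$th. Let $I$ be a non-degenerate compact interval such that any law $\nu$ on $I$ completes them into an ordered family. Let $H(\nu)$ be the risk of the resulting loss. By (R.1), $H$ is weakly continuous.

Let $g$ be an increasing affine map sending $I$ and the other supports into $(0,\infty)$, and let $\nu,\nu'$ agree on $V_g$. The laws $(1-\varepsilon)\nu+\varepsilon\delta_{\max I}$ and $(1-\varepsilon)\nu'+\varepsilon\delta_{\max I}$ also agree on $V_g$, and they have the same right endpoint. The images under $g$ of the two corresponding losses therefore share all the quantities in (A.2). Since $\rho(g(Y))=g(\rho(Y))$, the two losses have the same risk. Letting $\varepsilon\to0$ gives $H(\nu)=H(\nu')$.

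Thus $H$ factors through every such $V_g$. By finite dimensionality, the intersection of these spaces is the intersection of finitely many of them. By Lemmas 1 and 2, $H(\nu)$ depends only on the first $d$ moments of $\nu$. If $i=K+1$, no tail moment involves $\nu$, and the same argument shows that $H$ is constant.

*Step 2: changing all layers.* Let $(\nu_k)$ and $(\nu_k')$ be ordered families whose first $d$ moments agree for each $k\le K$. Let $i$ be the first index with $\nu_i\ne\nu'_i$. If $i$ is not the last layer, we may assume by symmetry that the right endpoint of $\nu_{i+1}$ is at most that of $\nu'_{i+1}$. Then $\nu_i'$ lies above $\nu_{i+1}$ and below $\nu'_{i-1}=\nu_{i-1}$, whenever these layers exist. By Step 1, applied to the convex hull of the supports of $\nu_i$ and $\nu_i'$, replacing $\nu_i$ by $\nu_i'$ does not change the risk.

After finitely many replacements the two families coincide, so they have the same risk. Since $\rho$ is not constant, $d\ge1$.

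*Step 3: layer $K$ acts only through its mean.* Freeze the first $K-1$ layers. Let $v$ be the left endpoint of $\nu_{K-1}$, or any upper bound on the loss if $K=1$. Consider laws $\nu$ with compact support in $(-\infty,v]$. Their vectors $m(\nu)$ of first $d$ moments form a convex set $M\subset\mathbb R^d$ with non-empty interior. By Step 2, the risk obtained with $\nu_K=\nu$ is a function $h(m(\nu))$.

Let $C$ be the set of vectors $c\,(m(\eta')-m(\eta))$, where $c>0$ and $\eta\preceq\eta'$ are such laws. Since $\preceq$ is preserved by mixing, $C$ is a convex cone. A linear form that is non-negative on $C$ corresponds to a polynomial $p$ that is non-decreasing and convex on $(-\infty,v]$. Then $p'$ is bounded near $-\infty$, so it is a non-negative constant. By the bipolar theorem, the closure of $C$ contains $\{z_1\ge0\}$. By convexity, $C$ contains $\{z_1>0\}$.

Let $x,x'$ be interior points of $M$ with $x_1<x_1'$, and write $x'-x=c\,(m(\eta')-m(\eta))$ as above. For $\varepsilon$ small enough, every $z$ on the segment $[x,x']$ can be written $(1-\varepsilon)m(\nu)+\varepsilon m(\eta)$ for some $\nu$. Replacing $\eta$ by $\eta'$ increases the loss in the order $\preceq$, when layer $K+1$ is placed below both laws. By (R.3),
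$$h(z)\le h\big(z+\varepsilon(x'-x)/c\big).$$
Taking $c/\varepsilon$ to be a large integer and iterating gives $h(x)\le h(x')$.

Now let $\nu,\nu'$ have the same mean. Mix them, with weight $\varepsilon$, with laws whose moment vectors are $x$ and $x'$ respectively. The new moment vectors are interior and their means are strictly ordered. Letting $\varepsilon\to0$ gives $h(m(\nu))\le h(m(\nu'))$, and equality follows by symmetry. We may thus replace $\nu_K$ by $\delta_{\mu_K}$. Together with Step 2, this proves the theorem for bounded losses.

*Step 4: unbounded losses.* By Richter [1957], for any finite measure and finitely many integrable functions, there is a finitely supported measure on the same space giving them the same integrals. Let $Y\in L^{r\vee d}$. Apply this result to the law of $Y$ on $(L,\infty)$ and on $(-\infty,-L)$, with the functions $1,y,\dots,y^d,|y|^r$.

For large $L$, each of these two pieces lies within one layer. We obtain a bounded loss $Y_L$ with the same layer moments up to order $d$, and
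$$\|q_{Y_L}-q_Y\|_r\le2\|Y\mathbb I\{|Y|>L\}\|_r\to0.$$
Hence $\rho(Y)=\lim\rho(Y_L)$ depends only on the quantities in the statement. ∎

**Proof of Corollary 1.** If $K=1$, Theorem 1 shows that a bounded loss has the same risk as the constant $\mathrm{CTE}(\alpha_1)$. Continuity extends this to $L^r$. If $d=1$, apply Theorem 1 and then Lemma 4 with $\mathcal I=\{1,\dots,K\}$. ∎

**Proof of Theorem 2.** We use two constructions. First, let $q$ be separated with $S(q)=z\in D$. For $z'=(\mu',\sigma')$, put
$$q_{z'}=\mu_k'+\frac{\sigma_k'}{\sigma_k}(q-\mu_k)\ \text{ on layer }k<K,\qquad q_{z'}=q+\mu'_K-\mu_K\ \text{ on }[\alpha_{K-1},1).$$
This is affine in $z'$. For $z'$ near $z$, it is non-increasing and $S(q_{z'})=z'$. Second, for any $q$ such that $G$ is differentiable at $S(q)\in D$, put
$$w_q=A_k+B_k(q-\mu_k)\ \text{ on layer }k\le K,\qquad w_q=0\ \text{ on }[\alpha_K,1).$$

*From $\rho$ to $G$.* By Theorem 1, $\rho=G\circ S$ for some function $G$, which is defined on all of $D$ by Lemma 3(iii). The identity $G(z')=\rho(q_{z'})$ shows that $G$ is locally convex on $D$, hence convex. The rest of (G.1) is clear.

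Let $G$ be differentiable at $z$. Take $q$ from Lemma 3(iii), and let $w$ be a maximizer for $q$ in (R.1). If $\eta$ is bounded and measurable and $|t|$ is small, the values of $q+t\eta$ on different layers remain ordered. The chain rule then gives
$$\frac{d}{dt}\rho\big((q+t\eta)(U)\big)\Big|_{t=0}=\int w_q\eta.$$
By (R.1) and the Hardy–Littlewood inequality, $\rho((q+t\eta)(U))\ge\int w(q+t\eta)$, with equality at $t=0$. Hence $w_q=w$ almost everywhere, so $w_q$ is non-negative and non-increasing. This yields $A_K\ge0$, $B_k\ge0$ and
$$A_i+B_i(v+\varepsilon-\mu_i)\ge A_{i+1}+B_{i+1}(v-\varepsilon-\mu_{i+1}).$$
Letting $\varepsilon\to0$ and then $v\to v_i^\pm$ gives (G.2).

*From $G$ to $\rho$.* Call $q\in L^r$ *good* if $S(q)\in D$ and $G$ is differentiable at $S(q)$. The last inequality in (G.2) is affine in $v$, so by Lemma 3(ii) it holds at $v=q(\alpha_i)$. Thus $w_q$ is non-negative and non-increasing. Its integral is $\sum_k\partial G/\partial\mu_k=1$, so it is a spectrum in $L^2$. Define
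$$\rho(Y):=\sup_{q\text{ good}}\int w_qq_Y.$$
If $S(Y)\in D$, the Cauchy–Schwarz inequality on each layer and (G.1) give
$$\int w_qq_Y\le\nabla G(S(q))\cdot S(Y)\le G(S(Y)),$$
with equalities if $q=q_Y$. So $\rho\le G\circ S$ on $S^{-1}(D)$, with equality at good functions.

For an arbitrary $Y\in L^r$, choose a bounded, non-negative, separated function $e$ that is non-constant exactly on the layers $k<K$ where $\sigma_k=0$. Let this choice depend only on the set of such layers. For $t>0$, the vector $S(q_Y+te)$ lies in $D$ by Lemma 3(i), and it depends only on $S(Y)$ and $t$. In particular $\rho(Y)\le\rho(q_Y+e)<\infty$. Hence $\rho$ is coherent by (R.2), and continuous by (R.1).

If $q$ is separated and $S(q)=z\in D$, then $q_{z'}$ is good for almost every $z'$ near $z$. By continuity, $\rho(q)=G(z)$. Consequently, for every $Y\in L^r$,
$$\rho(Y)=\lim_{t\downarrow0}G(S(q_Y+te)).$$
The right-hand side depends only on $S(Y)$, and equals $G(S(Y))$ when $S(Y)\in D$. Any coherent measure related to $G$ satisfies the same formula, which proves uniqueness. ∎

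**Proof of Corollary 2.** Here $D=\{\Delta>0,\Sigma>0\}$. Condition (G.1) means that $G=\mathrm{CTE}(\beta)+N(\Delta,\Sigma)$ with $N$ convex and positively homogeneous. Denote the partial derivatives of $N$ by $N_\Delta$ and $N_\Sigma$. Since $\Delta=(1-\theta)(\mu_1-\mu_2)$,
$$\beta A_1=1+\frac{1-\theta}{\theta}N_\Delta,\qquad\beta A_2=1-N_\Delta,\qquad\beta B_1=\frac{(1-\theta)N_\Sigma}{\theta\,\Sigma}.$$
As $v_1^-=\mu_2$ and $v_1^+=\mu_1$, condition (G.2) reduces to
$$0\le\Delta N_\Sigma\le\Sigma N_\Delta\le\Sigma.\tag{3}$$
Write $(\Delta,\Sigma)=R(\cos\psi,\sin\psi)$, $L_\tau=\Delta\cos\tau+\Sigma\sin\tau$ and $L^*_\tau=\max_{0\le\tau'\le\tau}L_{\tau'}$.

The gradient of $L_\tau^*$ is the unit vector of angle $\psi\wedge\tau$. So $cL^*_\tau$ satisfies (3) for every constant $c\in[0,1]$. By Theorem 2 and continuity, $\mathrm{CTE}(\beta)+cL_\tau^*$ is coherent. For a non-increasing function $c$, we have $\sup_\tau c(\tau)L_\tau=\sup_\tau c(\tau)L_\tau^*\le R$. All the measures in the statement are therefore coherent.

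Conversely, let $N=R\,h(\psi)$ satisfy (3). The function $h$ is locally Lipschitz, and (3) gives $h'\le0$ and $0\le h(\psi)\le1/\cos\psi$ almost everywhere. So $h$ is non-increasing with values in $[0,1]$, and we extend it continuously to $[0,\pi/2]$.

Let $c(\tau)$ be the largest number with $c(\tau)L_\tau\le N$. Then $0\le c(\tau)\le h(\tau)$. We have $L^*_\tau=L_\tau$ where $\psi\ge\tau$, and $c(\tau)L_\tau^*=c(\tau)R\le h(\psi)R$ where $\psi\le\tau$. Thus $c(\tau)L_\tau^*\le N$, which shows that $c$ is non-increasing. Finally, $N$ is the supremum of its tangent linear forms, and by (3) these have non-negative coefficients. Hence $N=\sup_\tau c(\tau)L_\tau$ on $D$, and the formula extends to all losses by continuity. ∎

**Proof of Theorem 3.** Assume (i). Let $\tilde q$ equal $q$ on $(0,\alpha)$ and $\mu_K$ on $[\alpha,1)$. By Theorem 1, each term of the sequence gives the same value to $q$ and $\tilde q$ when $q$ is bounded. So does $\rho$, and this extends to $L^r$ by continuity. This is (ii).

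Now assume (ii). It suffices to prove (2), which implies (i) by affine equivariance. The construction combines Jackson's kernel with the optimized certainty equivalents of Ben-Tal and Teboulle [2007].

*Step 1: a convex polynomial.* Let $n$ be the largest odd integer with $4n-2\le d$, so that $n\ge d/9$. The Chebyshev polynomial $C_n$ is odd, and $|C_n(x)|=|\sin(n\arcsin x)|$ on $[-1,1]$. Hence $|C_n(x)|\le1\wedge n|x|$ on this interval, and $|C_n(x)|\ge2n|x|/\pi$ for $|x|\le1/n$.

Let $k$ be the multiple of $(C_n(x)/x)^4$ that is a probability density on $[-1,1]$, and let $\xi$ have this density. Then $\xi$ is symmetric and
$$\varepsilon:=\mathbb E\xi_+\le\frac{n^2}{2n^3(2/\pi)^4}\le\frac{28}{d}.$$
Put $P(x)=\int_{-1}^\infty(x-y)_+k(y)\,dy$. This function is convex and non-decreasing on $\mathbb R$, and it is a polynomial of degree at most $d$ on $[-1,\infty)$. Moreover $P(x)\ge\mathbb E(x-\xi)_+$, with equality for $x\le1$. Therefore
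$$P(x)\ge x_+\ \text{ on }\mathbb R,\qquad P(x)\le x_++\varepsilon\ \text{ for }x\le1,\qquad P(0)=\varepsilon.$$

*Step 2: a coherent substitute for $\mathrm{CTE}(u)$, $0<u\le\alpha$.* For $Z\in L^d$ and $b\in\mathbb R$, define
$$\Psi_u(Z,b):=\inf\Big\{t+\frac\alpha u\,s\,\mathbb EP\Big(\frac{Z-t}{s}\Big),\ \ t\in\mathbb R,\ s>0,\ s\ge t-b\Big\}.$$
By (R.2), this is at least the CTE of $Z$ at level $u/\alpha$, so it is finite. The map $(x,s)\mapsto sP(x/s)$ is sublinear and the constraints define a convex cone. Hence $\Psi_u$ is sublinear. It is non-decreasing in $Z$ for $\preceq$, it is non-increasing in $b$, and $\Psi_u(Z+c,b+c)=\Psi_u(Z,b)+c$. For $\eta\ge0$, replacing $s$ by $s+\eta$ and using $(s+\eta)P(x/(s+\eta))\le sP(x/s)+\eta P(0)$ gives
$$\Psi_u(Z,b-\eta)\le\Psi_u(Z,b)+\alpha\varepsilon\eta/u.\tag{4}$$

Given $Y\in L^d$, let $\theta=\alpha/\beta$, $Z=q_Y(\alpha U)$ and $b=\mu_K=(\mathrm{CTE}(\beta)-\theta\,\mathbb EZ)/(1-\theta)$. Set
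$$\rho_{d,u}(Y):=\frac{\Psi_u(Z,b)+\kappa_u\mathrm{CTE}(\beta)}{1+\kappa_u},\qquad\kappa_u:=\frac{\alpha\varepsilon}{(1-\theta)u}.$$
Since $Z\ge b$, the constraint $s\ge t-b$ forces $(Z-t)/s\ge-1$. Only the polynomial part of $P$ is used, so $\rho_{d,u}$ is a function of $\mathrm{CTM}_1(\alpha),\dots,\mathrm{CTM}_d(\alpha)$ and $\mathrm{CTE}(\beta)$.

Let $Y\preceq Y'$, and mark by primes the quantities attached to $Y'$. By (R.3), $Z\preceq Z'$ and $b\ge b'-\eta$, where $\eta=(\mathrm{CTE}'(\beta)-\mathrm{CTE}(\beta))/(1-\theta)\ge0$. By (4),
$$\Psi_u(Z,b)\le\Psi_u(Z',b'-\eta)\le\Psi_u(Z',b')+\kappa_u\big(\mathrm{CTE}'(\beta)-\mathrm{CTE}(\beta)\big).$$
So $\rho_{d,u}$ is non-decreasing for $\preceq$. It is also translation equivariant, and sublinear as a function of $q_Y$. Since $Y_1+Y_2\preceq(q_{Y_1}+q_{Y_2})(U)$ for any two losses, $\rho_{d,u}$ is coherent.

If $0\le Y\le1$, take $s=1$ and a minimizer $t\in[0,1]$ of $t+(\alpha/u)\mathbb E(Z-t)_+$. This gives $0\le\Psi_u(Z,b)-\mathrm{CTE}(u)\le\kappa_u$. Also $-1\le\mathrm{CTE}(\beta)-\mathrm{CTE}(u)\le0$. Hence
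$$|\rho_{d,u}(Y)-\mathrm{CTE}(u)|\le\frac{\kappa_u}{1+\kappa_u}\le1\wedge\frac{\mathbb P(\Omega_d)}{u}.\tag{5}$$

*Step 3: mixing.* By Lemma 4 with $\mathcal I=\{K\}$, we have $\rho=\max_{\lambda\in\Lambda}\int\mathrm{CTE}(u)\lambda(du)$, with every $\lambda$ carried by $(0,\alpha]\cup\{\beta\}$. Put $\rho_{d,\beta}=\mathrm{CTE}(\beta)$ and
$$\rho_d:=\sup_{\lambda\in\Lambda}\int\rho_{d,u}\,\lambda(du).$$
The integrand is measurable because $\Psi_u$ is monotone in $u$. For fixed $Y\in L^d$, it is at least $\mathrm{CTE}(\beta)$, and the choice $(t,s)=(b,1)$ bounds it above uniformly in $u$. So $\rho_d$ is finite, coherent, and a function of the required quantities. The right-hand side of (5) is the CTE of $\mathbb I_{\Omega_d}$ at level $u$. Integrating (5) gives the inequality in (2), and the order $d^{-1/r}$ follows from (R.1).

*Step 4: the lower bound.* The best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $d$ has error at least $c_0/d$ for some $c_0>0$ (Bernstein [1914]). By duality (Cai and Low [2011], Lemma 1), there are two symmetric laws on $[-1,1]$ with the same first $d$ moments whose first absolute moments differ by at least $2c_0/d$.

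Take them as the $\alpha$-tails of two losses equal to $-1$ elsewhere. These losses share their VaR and their first $d$ tail moments at levels $\alpha$ and $\beta$. Their values of $\mathrm{CTE}(\alpha/2)$ are the two absolute moments. After rescaling to $[0,1]$, any function of the shared quantities errs by at least $c_0/(2d)$ on one of the two losses. ∎

## References

Anselone, P. M. and Korevaar, J. [1964]. Translation invariant subspaces of finite dimension. *Proc. Amer. Math. Soc.*, 15, 747–752.

Artzner, P., Delbaen, F., Eber, J.-M. and Heath, D. [1999]. Coherent measures of risk. *Math. Finance*, 9, 203–228.

Ben-Tal, A. and Teboulle, M. [2007]. An old-new concept of convex risk measures: the optimized certainty equivalent. *Math. Finance*, 17, 449–476.

Bernstein, S. [1914]. Sur la meilleure approximation de $|x|$ par des polynômes de degrés donnés. *Acta Math.*, 37, 1–57.

Borch, K. [1969]. A note on uncertainty and indifference curves. *Rev. Econom. Stud.*, 36, 1–4.

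Cai, T. T. and Low, M. G. [2011]. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39, 1012–1041.

[EGG] El Methni, J., Gardes, L. and Girard, S. Nonparametric estimation of tail risk measures from heavy-tailed distributions. See also their article in *Scand. J. Stat.*, 41 (2014), 988–1012.

Embrechts, P., Mao, T., Wang, Q. and Wang, R. [2021]. Bayes risk, elicitability, and the Expected Shortfall. *Math. Finance*, 31, 1190–1217.

Furman, E. and Landsman, Z. [2006]. Tail variance premium with applications for elliptical portfolio of risks. *ASTIN Bull.*, 36, 433–462.

Furman, E., Wang, R. and Zitikis, R. [2017]. Gini-type measures of risk and variability: Gini shortfall, capital allocations, and heavy-tailed risks. *J. Bank. Finance*, 83, 70–84.

Krokhmal, P. [2007]. Higher moment coherent risk measures. *Quant. Finance*, 7, 373–387.

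Kusuoka, S. [2001]. On law invariant coherent risk measures. *Adv. Math. Econ.*, 3, 83–95.

Liu, F. and Wang, R. [2021]. A theory for measures of tail risk. *Math. Oper. Res.*, 46, 1109–1128.

Richter, H. [1957]. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Bl. Dtsch. Ges. Versicherungsmath.*, 3, 147–162.

Rockafellar, R. T. and Uryasev, S. [2002]. Conditional value-at-risk for general loss distributions. *J. Bank. Finance*, 26, 1443–1471.

Ruszczyński, A. and Shapiro, A. [2006]. Optimization of convex risk functions. *Math. Oper. Res.*, 31, 433–452.

Shaked, M. and Shanthikumar, J. G. [2007]. *Stochastic Orders*. Springer.

Shapiro, A. [2013]. On Kusuoka representation of law invariant risk measures. *Math. Oper. Res.*, 38, 142–152.

Wang, R. and Zitikis, R. [2021]. An axiomatic foundation for the Expected Shortfall. *Management Sci.*, 67, 1413–1429.
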